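# A sharp efficiency bound for heritability estimation from summary statistics and a reference panel in the Gaussian polygenic model

Claude

*Autonomous unpublished manuscript*

## Abstract

Heritability is often estimated from the per-marker $t$-statistics of a genome-wide association study (GWAS), with linkage disequilibrium (LD) learned from a separate reference panel. This article finds the local asymptotic minimax variance for such data in a Gaussian linear model. The number of markers is proportional to the sample size and the effects are isotropic. LD is block diagonal, with blocks of growing size $q$ that share a well-conditioned limiting spectrum and are otherwise unknown. For a panel of $N\gg\sqrt q$ subjects, the minimax variance is given by a variational formula in the spectrum and the limit of $N/q$, and it is approached by spectrally weighted sums of squares. Unless LD is asymptotically absent, the GWASH estimator of Schwartzman, Schork, Zablocki and Thompson is efficient if and only if $N/q\to0$. In that regime their variance formula is also the minimax constant for fixed, diffuse effects satisfying their moment conditions. For every positive limit of $N/q$, there are spectra for which GWASH loses an arbitrarily large factor under isotropic effects.

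## 1 Introduction

The data released by a GWAS usually consist of one test statistic per single-nucleotide polymorphism (SNP). The correlations between SNPs must be learned from other subjects, and the two samples can be very unequal. Schwartzman et al. [12] analyze studies of up to 328,917 people using a panel of 503, from which they compute correlations between SNPs up to 1000 positions apart.

Their GWASH estimator keeps one number from each source: the mean square of the test statistics and the second spectral moment of the LD matrix. A panel of this size is too small for the sample LD matrix to be a consistent estimate, but it contains much more than one moment. How much precision is lost by discarding the rest?

We answer this question exactly for Gaussian genotypes and isotropic effects. Consider $m$ SNPs, $n$ study subjects, $N$ panel subjects and independent LD blocks of size $q\to\infty$. Let $m/n\to\gamma$ and $N/q\to\phi$, with $N\gg\sqrt q$. Suppose the blocks have a common, well-conditioned limiting spectrum $\mu$, with moments $\mu_k$. Near heritability $\theta$, the minimax mean squared error is asymptotically $V_\phi/n$, where

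$$
V_\phi=4\theta-2\theta^2+\frac{2\gamma}{\mu_2}\inf_{F}\Big\{\mathrm E_\nu\big[(1+a\lambda)F(\lambda)-a\mu_2\big]^2+\sum_{j\ge1}\Big(\frac{\mu_2}{\phi}\Big)^j\mathcal P_j(F)\Big\}. \tag{1}
$$

Here $a=\theta/\gamma$ and $\nu(d\lambda)=\lambda^2\mu(d\lambda)/\mu_2$. The infimum is over polynomials with $\mathrm E_\nu F=1$, and $\mathcal P_j(F)$ is a weighted mean square of the $j$th divided difference of $F$.

The function $F$ assigns a weight to each eigenvalue of the LD matrix. The first term in braces is the cost of these weights when LD is known. The sum is a roughness penalty, paid because the panel mixes the eigenvectors. As $\phi\to0$ only the constant weight survives, and this is GWASH. For every $\phi>0$ and nondegenerate $\mu$, some nonconstant weight is strictly better. For a family of spectra we evaluate (1) in closed form and show that the gain is unbounded.

The main difficulty is the lower bound, which covers every measurable function of the $t$-statistics and the panel genotypes. It requires the information left after the unknown eigenvectors have been integrated out. We obtain it by integrating by parts along rotations that act inside narrow spectral windows of the sample LD matrix. The same method shows that, when $\sqrt q\ll N\ll q$, the variance formula of [12] is the minimax constant for diffuse fixed effects satisfying the conditions of that paper.

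Earlier theory for these data concerns particular estimators. Consistency or asymptotic normality of GWASH and LD score regression [2] is studied in [1, 12, 18]. The methods of [11, 13] use the whole reference LD matrix and report gains in precision, and the idea of weighting by LD eigenvalues appears in [13]. The methods of [7, 17] are designed for in-sample LD or subject-level data. Lower bounds with unknown covariance, at the level of rates or sample complexity, are given in [5, 14] for explained variance and in [9] for linear functionals. They concern subject-level data and effects of arbitrary direction. Spectral filters for prediction are optimized within their own class in [10]. We know of no earlier bound with a sharp constant over all heritability estimators that use a panel comparable to, or smaller than, the LD blocks.

Section 2 describes the model and Section 3 the GWASH estimator. Section 4 states the bounds and Section 5 evaluates them. Proofs are in the Appendix.

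## 2 GWAS with a reference panel

### 2.1 The polygenic model and the data

The rows of the $n\times m$ genotype matrix $X$ are independent $N(0,R)$, where the LD matrix $R$ has unit diagonal. Given the effects $\beta$, the trait is

$$
y=X\beta+\varepsilon,\qquad \varepsilon\sim N\big(0,(1-h^2)I\big),\qquad h^2=\beta^TR\beta, \tag{2}
$$

with $\varepsilon$ independent of $X$. As in [1], variables are centered and scaled in the population. If $\hat r_j=x_j^Ty/(\|x_j\|\|y\|)$, where $x_j$ is column $j$ of $X$, the univariate $t$-statistics are

$$
t_j=\sqrt{n-1}\,\hat r_j/(1-\hat r_j^2)^{1/2}. \tag{3}
$$

The reference panel $Z$ consists of $N$ further independent $N(0,R)$ rows. An *estimator* is any measurable function of $(t,Z)$.

### 2.2 The LD matrix

Fix a probability measure $\mu$ with mean 1 on an interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, and a constant $\kappa\ge\lambda_+/\lambda_-$. Let $\mathcal R_n$ be the set of correlation matrices such that:

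- the matrix is block diagonal, with $m/q$ known blocks of size $q$;
- its eigenvalues lie in $[1/\kappa,\kappa]$;
- the 1-Wasserstein distance from the spectral distribution of a block to $\mu$, averaged over blocks, is at most $q^{-1/4}$.

A single block, $q=m$, is allowed. The lower bounds below also hold for any larger class, such as the correlation matrices of bandwidth $q$.

**Assumption 1.** As $n\to\infty$, we have $\gamma_n=m/n\to\gamma\in(0,\infty)$, $q\to\infty$ and $N/q\to\phi\in[0,\infty]$.

### 2.3 The effects and the risk

Fix $\theta\in(0,1)$. We consider two descriptions of the effects. *Isotropic effects* have a uniformly random direction, independent of the genotypes:

$$
\beta=h\,\zeta/(\zeta^TR\zeta)^{1/2},\qquad \zeta\sim N(0,I_m). \tag{4}
$$

The realized heritability is then exactly $h^2$. The local minimax risk is

$$
\mathfrak M_n(L)=\inf_T\ \sup_{R\in\mathcal R_n,\ |h^2-\theta|\le L/\sqrt n}\ n\,\mathrm E(T-h^2)^2 .
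$$

*Fixed effects* range over the set $\mathcal B_\epsilon(R)$ of vectors with

$$
\sum_{l=1}^3\Big|\beta^TR^l\beta-\|\beta\|^2\frac{\operatorname{tr}R^l}{m}\Big|\le\frac{\epsilon}{\sqrt n},\qquad \|R\beta\|_\infty\le\frac{\log n}{\sqrt n}. \tag{5}
$$

With $\epsilon\to0$, the first condition is the one that [12, Assumption 1] takes from Dicker [3]. The second says that the effects are diffuse. Define $\mathfrak M_n(L,\epsilon)$ like $\mathfrak M_n(L)$, with the supremum also taken over $\beta\in\mathcal B_\epsilon(R)$ such that $\beta^TR\beta=h^2$.

## 3 The GWASH estimator

Suppose $N/\sqrt q\to\infty$. Set aside two groups of $N'=\lceil(N\sqrt q)^{1/2}\rceil$ panel subjects, so that $\sqrt q\ll N'\ll N$. Let $S_1,S_2$ be their uncentered sample covariance matrices, and $S_0$ that of the remaining subjects. Entries outside the blocks are always set to zero. The GWASH estimator is

$$
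\hat h^2_{\rm GWASH}=\frac{m}{n\hat\mu_2}\Big(\frac1m\sum_{j=1}^m u_j^2-1\Big),\qquad u_j^2=\frac{nt_j^2}{n-1+t_j^2}. \tag{6}
$$

We take $\hat\mu_2=\operatorname{tr}(S_1S_2)/m$, an exactly unbiased substitute for the moment estimator of [12]. Put

$$
\psi^2=2\Big(\frac{\gamma}{\mu_2}+\frac{2\mu_3}{\mu_2^2}\theta-\theta^2\Big),\qquad
V_0=\psi^2+\frac{2\theta^2}{\gamma}\int\Big(\frac{\lambda^2}{\mu_2}-\lambda\Big)^2d\mu. \tag{7}
$$

The first quantity is the variance in Theorem 1 of [12]. The extra term in $V_0$ arises because, under (4), the sum in (5) fluctuates at order $n^{-1/2}$.

**Proposition 1.** *Under Assumption 1 with $N/\sqrt q\to\infty$, take any sequences $R\in\mathcal R_n$ and $h^2\to\theta$.*

*(a) For isotropic effects, $\sqrt n(\hat h^2_{\rm GWASH}-h^2)$ converges in law to $N(0,V_0)$.*

*(b) For $\beta\in\mathcal B_\epsilon(R)$, it converges in law to $N(0,\psi^2)$ after subtraction of a deterministic bias of size $O(\epsilon)$.*

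## 4 The efficiency bound

### 4.1 The variance functional

Let $a=\theta/\gamma$ and $b(\lambda)=1+a\lambda$. Let $\lambda_0,\lambda_1,\dots$ be independent with law $\nu(d\lambda)=\lambda^2\mu(d\lambda)/\mu_2$. Write $F[\lambda_0,\dots,\lambda_j]$ for the divided differences of a polynomial $F$, extended by continuity to repeated points.

**Definition 1.** For $0<\phi\le\infty$, set

$$
\mathcal P_j(F)=\mathrm E_\nu\big\{b(\lambda_0)\,b(\lambda_j)\,F[\lambda_0,\dots,\lambda_j]^2\big\},
$$

$$
V_\phi(F)=4\theta-2\theta^2+\frac{2\gamma}{\mu_2}\Big\{\mathrm E_\nu(bF-a\mu_2)^2+\sum_{j=1}^{\deg F}\Big(\frac{\mu_2}{\phi}\Big)^j\mathcal P_j(F)\Big\}. \tag{8}
$$

Let $V_\phi$ be the infimum of $V_\phi(F)$ over polynomials with $\mathrm E_\nu F=1$. For $\phi=0$, use $V_0$ from (7).

**Proposition 2.** *We have $V_\phi(1)=V_0$ for every $\phi>0$, and*

$$
V_\infty=4\theta-2\theta^2+2\gamma\,\frac{\big(\int\lambda/b\,d\mu\big)^2}{\int\lambda^2/b^2\,d\mu}. \tag{9}
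$$

*Moreover, $V_\phi\to V_0$ as $\phi\to0$ and $V_\phi\to V_\infty$ as $\phi\to\infty$. If $\mu$ is not the point mass at 1, then $V_\phi$ is strictly decreasing on $[0,\infty]$.*

### 4.2 Spectrally weighted estimators

The plug-in matrix $F(S_0)$ is biased for $F(R)$. To remove the bias to leading order, define polynomials $W_k$ by the expansion at $w=\infty$

$$
\frac{z}{w(z-s)}=\sum_{k\ge0}\frac{W_k(s)}{w^{k+1}},\qquad z=w+\frac1\phi\sum_{k\ge1}\mu_kw^{1-k}. \tag{10}
$$

Each $W_k$ is monic of degree $k$. For example, $W_0=1$, $W_1=s$ and $W_2=s^2-s/\phi$. They play the role of the unbiased estimators of matrix powers in [5]. For $F=\sum_kF_k\lambda^k$, let $W_F=\sum_kF_kW_k$ and

$$
\hat h_F^2=\frac mn\cdot\frac{t^TGt-\operatorname{tr}(GS_1)}{\operatorname{tr}(GS_1S_2)},\qquad G=W_F(S_0)/\mu_2. \tag{11}
$$

**Proposition 3.** *Let Assumption 1 hold with $\phi>0$, and let $F$ be a polynomial with $\mathrm E_\nu F=1$. For isotropic effects and any sequences $R\in\mathcal R_n$ and $h^2\to\theta$, the error $\sqrt n(\hat h_F^2-h^2)$ converges in law to $N(0,V_\phi(F))$.*

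### 4.3 The minimax variance for isotropic effects

The main result is that no other use of the data improves on the estimators (11) in the minimax sense.

**Theorem 1.** *Under Assumption 1,*

$$
\lim_{L\to\infty}\liminf_{n\to\infty}\mathfrak M_n(L)\ge V_\phi .
$$

*If also $N/\sqrt q\to\infty$, then $\limsup_n\mathfrak M_n(L)\le V_\phi$ for every $L$.*

By Propositions 1 and 2, when $N\gg\sqrt q$ and $\mu$ is nondegenerate, GWASH attains this bound if and only if $N=o(q)$. The known-LD variance (9) is attainable if and only if $N/q\to\infty$.

### 4.4 The minimax variance for fixed effects and a small panel

**Theorem 2.** *Under Assumption 1 with $\phi=0$, for every $\epsilon>0$,*

$$
\lim_{L\to\infty}\liminf_{n\to\infty}\mathfrak M_n(L,\epsilon)\ge\psi^2 .
$$

*If also $N/\sqrt q\to\infty$, then $\limsup_n\mathfrak M_n(L,\epsilon)\le\psi^2+O(\epsilon^2)$, uniformly in $L$.*

The upper bound is achieved by GWASH, clipped to the range of $h^2$. In this regime, the sample size calculations that [12] bases on $\psi^2$ therefore describe the problem itself as well as their estimator.

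## 5 Practical aspects in the context of GWAS

### 5.1 Choosing the weights from the data

For fixed degree $d$, minimizing (8) is a quadratic program with one linear constraint. If $\mu$ has more than $d$ support points, its solution is unique and continuous in $\theta,\gamma,1/\phi$ and $\mu_2,\dots,\mu_{2d+4}$. GWASH estimates $\theta$ consistently. The limiting spectral moments of $S_0$ determine the $\mu_k$ through a triangular system, given by (15) below, so these are consistently estimable too.

Substituting the estimates leaves the limit in Proposition 3 unchanged. Indeed, its proof expresses $\sqrt n(\hat h_F^2-h^2)$ as a ratio of two linear combinations of finitely many $O_P(1)$ variables, whose coefficients are those of $W_F$.

### 5.2 A family of spectra with a closed form

For $p>0$, consider the limiting spectrum of a normalized inverse Wishart matrix,

$$
\mu(d\lambda)=\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi p\lambda^2}\,d\lambda,\qquad \lambda_\pm=1+2p\pm2\sigma,\qquad\sigma^2=p(1+p). \tag{12}
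$$

It has $\mu_2=1+p$ and $\mu_3=(1+p)(1+2p)$.

**Proposition 4.** *For the spectrum (12), put $\omega=p\phi/(1+p\phi)\in[0,1]$, $b_0=1+a(1+2p)$ and $b_*=(b_0^2-4\omega a^2\sigma^2)^{1/2}$. Then*

$$
V_\phi=4\theta-2\theta^2+\frac{2\gamma}{1+p}\Big\{(1-\omega)a^2\sigma^2+\frac{b_*(1-a+b_*)^2}{2(b_0+b_*)}\Big\}. \tag{13}
$$

*As $p\to\infty$ with $\phi>0$ fixed, $V_\phi\to4\theta-2\theta^2+2\theta^2/(\gamma\phi)$, whereas $V_0\sim4\theta^2p/\gamma$. Hence $V_0/V_\phi$ is unbounded for every $\phi>0$.*

### 5.3 A numerical illustration

The analysis of height in [12] has $m=872{,}188$, $n=246{,}770$, $\hat h^2=0.40$ and $\hat\mu_2=16.93$. Matching $\mu_2$ in (12) gives $\mu_3=556$, compared with their estimate of 617. With these values, (13) gives:

| $\phi$ | 0 (GWASH) | 0.01 | 0.1 | 0.503 | $\infty$ (known LD) |
|---|---|---|---|---|---|
| $V_\phi$ | 6.00 | 5.50 | 3.78 | 2.81 | 2.43 |

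In this model, 503 panel subjects and blocks of 1000 SNPs are enough to more than halve the variance of GWASH. These numbers evaluate a limit formula for a stylized spectrum and are not a reanalysis of the data.

## 6 Discussion

The bounds are worst cases over the eigenvectors within each block. Further structure, such as rapid decay of correlation inside a block, may allow a smaller variance. The weighted estimators also use isotropy through more spectral moments than GWASH does, so they may be more sensitive to effects that depend on LD.

Three cases are not settled here: non-Gaussian genotypes, attainability of the bounds when $N=O(\sqrt q)$, and the minimax constant for the fixed effects (5) when $\phi>0$.

## A Proofs

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $[A,B]=AB-BA$. For random variables, $\|\cdot\|_2$ is the $L^2$ norm.

### A.1 Proofs of shorter propositions

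*Proof of Proposition 2.* Expanding the square in (8) at $F=1$ gives $V_0$. The constraint can be written as $\mathrm E_\nu[(bF-a\mu_2)/b]=1-a\mu_2\mathrm E_\nu b^{-1}$. Thus, for any positive continuous $b$, the Cauchy–Schwarz inequality and polynomial approximation give

$$
\inf_{\mathrm E_\nu F=1}\mathrm E_\nu(bF-a\mu_2)^2=\frac{(1-a\mu_2\mathrm E_\nu b^{-1})^2}{\mathrm E_\nu b^{-2}}. \tag{14}
$$

For $b=1+a\lambda$ we have $1-a\mu_2\mathrm E_\nu b^{-1}=\int\lambda/b\,d\mu$, which gives (9). The limit as $\phi\to\infty$ follows by fixing $F$.

If $\mu$ is degenerate, $V_\phi$ is constant. Otherwise,

$$
\mathcal P_1(F)\ge2\operatorname{Var}_\nu(F)/(\lambda_+-\lambda_-)^2 .
$$

Every admissible $F$ with $V_\phi(F)\le V_0$ therefore has $\operatorname{Var}_\nu F=O(\phi)$, and so $V_\phi\to V_0$ as $\phi\to0$.

The derivative of (8) at $F=1$, in a direction $f$ with $\mathrm E_\nu f=0$, is proportional to $\mathrm E_\nu[b(b-a\mu_2)f]$. Let $\lambda^*$ be the top of the support of $\mu$. Since $\mu_2\le\lambda^*$, the function $b(b-a\mu_2)$ is strictly larger at $\lambda^*$ than at any other support point. Some direction thus has nonzero derivative, and $V_\phi<V_0$ for $\phi>0$.

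It follows that, for $0<\phi<\infty$, near-minimizers have $\operatorname{Var}_\nu F$ bounded away from zero, and hence also $\mathcal P_1(F)$. Increasing $\phi$ then strictly lowers the infimum. ∎

*Proof of Proposition 4.* Under $\nu$ we have $\lambda=1+2p+\sigma Y$, where $Y$ is standard semicircular. For $c_0>2|c_1|$ and $c_*=(c_0^2-4c_1^2)^{1/2}$,

$$
\mathrm E(c_0+c_1Y)^{-1}=\frac2{c_0+c_*},\qquad \mathrm E(c_0+c_1Y)^{-2}=\frac2{c_*(c_0+c_*)}.
$$

These formulas also verify that (12) has mass and mean 1.

Write $b=b_0+b_1Y$ with $b_1=a\sigma$. The orthonormal polynomials $U_k$ of $Y$ have generating function $F_s=\sum_kU_ks^k=(1-sY+s^2)^{-1}$ and satisfy $YU_k=U_{k-1}+U_{k+1}$. With $B=b_0+b_1(s+s')$, this gives

$$
\mathrm EF_sF_{s'}=\frac1{1-ss'},\qquad \mathrm E\,bF_sF_{s'}=\frac B{1-ss'},\qquad \mathrm E\,b^2F_sF_{s'}=b_1^2+\frac{B^2}{1-ss'}.
$$

Also $F_s[\lambda_0,\dots,\lambda_j]=(s/\sigma)^j\prod_iF_s(\lambda_i)$. Summing a geometric series, the bilinear form associated with $\mathrm E_\nu b^2F^2+\sum_j(\mu_2/\phi)^j\mathcal P_j(F)$ takes the value

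$$
b_1^2+\frac{B^2}{1-ss'/\omega}
$$

at $(F_s,F_{s'})$.

For $\omega>0$, let $F\mapsto\tilde F$ be the linear bijection $U_k\mapsto\omega^{-k/2}U_k$, and put $\tilde b=b_0+\sqrt\omega\,b_1Y$. Comparing coefficients shows that $\mathrm E\tilde F=\mathrm EF$ and $\mathrm E\,\tilde b\tilde F=\mathrm E\,bF$. It also shows that, under the constraint, the braces in (8) equal

$$
(1-\omega)b_1^2+\mathrm E(\tilde b\tilde F-a\mu_2)^2 .
$$

Applying (14) to $\tilde b$ gives (13), and the case $\omega=0$ follows by continuity. For fixed $\phi>0$ we have $b_*^2=O(p)$, which gives the limit of $V_\phi$. The behavior of $V_0$ follows from (7) and $\mathrm E_\nu(\lambda-\mu_2)^2=\sigma^2+p^2$. ∎

### A.2 Supporting lemmas

The first lemma removes the standardization in the $t$-statistics.

**Lemma 1.** *Put $r=R\beta$, $\chi=\|y\|$, $\Gamma=R-rr^T$ and $v=X^Ty/\chi$. Given $(\beta,y)$, we have $v\sim N(\chi r,\Gamma)$. The total variation distance between the conditional laws of $t$ and $v$ tends to zero, uniformly over $R\in\mathcal R_n$, $h^2$ bounded away from 1, $\chi^2\le2n$ and $\|r\|_\infty\le n^{-1/2}\log n$.*

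The last two conditions hold with probability tending to one under both (4) and (5).

*Proof.* Given $(\beta,y)$, the rows of $X-yr^T$ are independent $N(0,\Gamma)$, and $(1-h^2)R\preceq\Gamma\preceq R$. Rotate $y$ to the first coordinate. The first row of $X$ becomes $v^T$, and the other $n-1$ rows are independent $N(0,\Gamma)$. Let $1+e_j$ be the root mean square of column $j$ of those rows. Then $t_j=v_j/(1+e_j)$, and $e$ is independent of $v$.

The vector $e$ is an $O(n^{-1/2})$-Lipschitz function of standard Gaussian variables. Also $|\mathrm Ee_j|\lesssim r_j^2+1/n$, so $\|\mathrm Ee\|\lesssim n^{-1/2}\log^2n$. The event $\|e\|_\infty\le n^{-2/5}$ has probability tending to one, and we may condition on it.

Let $p_e$ be the density of $t$ given $e$, so that $p_0$ is that of $v$. Put $\Phi(e,e')=\log\int p_ep_{e'}/p_0$. This Gaussian integral shows that $\Phi$ is a sum of log-determinants and quadratic forms in $\chi r$. It is therefore analytic and $O(n)$ for complex $e,e'$ in a fixed small sup-norm ball. Cauchy's estimate gives

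$$
\Phi(e,e')=e^T\mathcal Ie'+O(n\cdot n^{-6/5}),
$$

where $\mathcal I$ is the Fisher information at $e=0$. It satisfies

$$
e^T\mathcal Ie=\operatorname{Var}\{v^T\operatorname{Diag}(e)\Gamma^{-1}(v-\chi r)\}\lesssim\|e\|^2\log^2n .
$$

Thus $w=\mathcal Ie'$ has $\|w\|\lesssim n^{1/10}\log^2n$. By Gaussian concentration,

$$
\mathrm E_e\exp(w^Te)\le\exp\{\|w\|\|\mathrm Ee\|+O(\|w\|^2/n)\}=1+o(1).
$$

For independent $e,e'$, we obtain $\mathrm E\exp\Phi(e,e')\le1+o(1)$. The chi-square divergence of the mixture from $p_0$ therefore tends to zero. ∎

Next consider one block, with eigenvalues in $[1/\kappa,\kappa]$ and spectrum tending to $\mu$. Let $S$ be its sample covariance matrix from the panel, and suppose $c=1/\phi<\infty$. All moments of $\|S\|$ are bounded. The normalized trace of each word in $S$ and continuous functions of $R$ converges in every $L^k$ to a constant, denoted by $\tau(\cdot)$. These constants satisfy

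$$
\tau(S\Phi)=\tau(R\Phi)+c\sum_{\Phi=\Phi_1S\Phi_2}\tau(R\Phi_1)\,\tau(S\Phi_2). \tag{15}
$$

Indeed, the Gaussian Poincaré inequality shows that the variances vanish. Gaussian integration by parts then gives (15) for the expectations up to $o(1)$, and induction on the number of factors $S$ gives convergence.

The same limits hold for the full block-diagonal matrices when $R\in\mathcal R_n$, since all but a vanishing fraction of blocks are within $q^{-1/8}$ of $\mu$. Let $\rho$ be the limiting spectrum of $S$. It has compact support and mean 1. By approximation in $L^2(\rho)$, the limits used below extend to step functions of $S$ whose jumps avoid the atoms of $\rho$.

Write $\Omega=R^{-1}$. Inside $\tau$, the symbol $C$ always means $R+aR^2$.

Parts (a) and (b) of the next lemma are forms of known one- and two-resolvent formulas; see [6, 8]. Commutator identities like (c) are familiar in free probability [15]. We include short proofs.

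**Lemma 2.**

*(a) For polynomial $F$ and continuous $f$, $\tau(W_F(S)f(R))=\int Ff\,d\mu$.*

*(b) $\tau(W_F(S)\,C\,W_F(S)\,C)=\mu_2\{\mathrm E_\nu b^2F^2+\sum_{j\ge1}(c\mu_2)^j\mathcal P_j(F)\}$.*

*(c) There are a positive measure $\pi$ and a function $0\le d\le\kappa$ such that $\tau(f(S)\Omega g(S)\Omega)=\iint f(s)g(s')\,d\pi$ for polynomials $f,g$, and*

$$
(s-s')\,\pi(ds,ds')=c\,\{d(s')-d(s)\}\,\rho(ds)\rho(ds'). \tag{16}
$$

*Proof.* For large $|z|$, treat $G_z=(S-z)^{-1}$ as a power series. Put

$$
w=z\{1+c\tau(RG_z)\},\qquad \hat A_w=(z/w)G_z,\qquad A_w=(R-w)^{-1}.
$$

Splitting $G_z$ at a factor $S$ produces $-G_z\otimes G_z$. For a function $f$ of $R$, taking $\Phi=G_zf$ in (15) therefore gives $\tau(SG_zf)=\tau(R\hat A_wf)$. Since $SG_z=I+w\hat A_w$, it follows that $\tau(\hat A_wf)=\tau(A_wf)$. The case $f=R$ shows that $z$ and $w$ are related by (10). Comparing coefficients proves (a).

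For functions $f_1,f_2$ of $R$, put $\Psi(f_1,f_2)=\tau(\hat A_wf_1\hat A_{w'}f_2)$. Taking $\Phi=G_zf_1G_{z'}f_2A_w$ in (15) similarly gives

$$
\Psi(f_1,f_2)=\tau(f_1f_2A_wA_{w'})+c\,\Psi(f_1,R)\,\tau(Rf_2A_wA_{w'}).
$$

Iterating,

$$
\Psi(C,C)=\tau(C^2A_wA_{w'})+\sum_{j\ge1}c^j\,\tau(CRA_wA_{w'})^2\,\tau(R^2A_wA_{w'})^{j-1}.
$$

The $j$th divided difference of $(\lambda-w)^{-1}$ is $(-1)^j\prod_{i=0}^j(\lambda_i-w)^{-1}$. Comparing coefficients proves (b).

For (c), work in an eigenbasis of $S$, with eigenvalues $s_i$. The measures $q^{-1}\sum_{i,j}\Omega_{ij}^2\delta_{(s_i,s_j)}$ and $q^{-1}\sum_i\Omega_{ii}\delta_{s_i}$ converge in moments to compactly supported measures $\pi$ and $d(s)\rho(ds)$, where $0\le d\le\kappa$. Denote their moments by $\pi_{i,j}$ and $d_i$, and those of $\rho$ by $\rho_i$. Taking $\Phi=\Omega S^j\Omega S^i$ in (15) gives

$$
\pi_{i+1,j}=d_{i+j}+c\sum_{l=0}^{j-1}\rho_ld_{i+j-l}+c\sum_{l=1}^{i}\rho_ld_{i+j-l}.
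$$

By symmetry, $\pi_{i+1,j}-\pi_{i,j+1}=c(\rho_id_j-\rho_jd_i)$. The two sides of (16) thus have the same moments. ∎

We now define the prior used for the lower bounds. Let $\Lambda$ be the $q\times q$ diagonal matrix whose entries are the averages of the quantile function of $\mu$ over $q$ equal intervals. Independently for each block, draw a Haar orthogonal matrix $O$ and set

$$
\Sigma=O\Lambda O^T,\qquad D=\operatorname{Diag}\Sigma,\qquad R=D^{-1/2}\Sigma D^{-1/2}. \tag{17}
$$

The eigenvalues of $R$ always lie in $[1/\kappa,\kappa]$. Concentration on the sphere gives $\|D-I\|=O(\sqrt{\log q/q})$ in every $L^k$. By Markov's inequality, the resulting block-diagonal matrix belongs to $\mathcal R_n$ with probability tending to one.

The next lemma is the central step. Consider one block from (17), with $0<\phi<\infty$. Given $R$, let $v\sim N(0,C)$ be independent of $Z$, where

$$
C=R+a_nR^2\{I-p_n(R)\}^{-1}. \tag{18}
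$$

Here $a_n\to a$, and $p_n$ is a polynomial of degree at most 3 whose coefficients tend to zero. Write $Q(M)=v^TMv-\operatorname{tr}(MC)$.

Let $H=f(R)+g(S)$, where $f$ is rational without poles in $[1/\kappa,\kappa]$ and $g$ is a polynomial. Let $\varepsilon(H)$ be the norm of the linear functional $p\mapsto\tau(p(S)CHC)$ on $L^2(\rho)$. Define

$$
\mathcal N(H)=\sup_{(a_n),(p_n)}\ \limsup_n\ q^{-1/2}\big\|\mathrm E[Q(H)\mid v,Z]\big\|_2 .
$$

**Lemma 3.**

*(a) $\mathcal N(H)\lesssim\varepsilon(H)$, with a constant depending only on $\kappa$ and $a$.*

*(b) If $g=0$ and $\tau(CHC)=0$, then $\mathcal N(H)\lesssim\sqrt\phi$, with a constant depending only on $\kappa$, $a$ and $f$.*

Part (a) says that if $Q(H)$ is asymptotically uncorrelated with the quadratic forms $Q(p(S))$, then it is asymptotically uncorrelated with every function of the data.

*Proof.* Fix $\delta>0$. Partition the line into finitely many intervals $I_i$ such that no endpoint is an atom of $\rho$, each $\rho(I_i)$ is positive, and $\rho$ restricted to $I_i$ is concentrated on a set of diameter at most $\delta$. This is done by taking a fine grid and merging null intervals with their neighbors. Let $P_i$ be the spectral projections of $S$ on these intervals.

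Replace $g$ by a function that is constant on each $I_i$ and bounded uniformly in $\delta$, at $L^2(\rho)$ distance $O(\delta)$. This changes $\mathcal N(H)$ and $\varepsilon(H)$ by $O(\delta)$.

**Step 1: an exact identity.** Fix $P=P_i$, with rank $q_P$, and an orthonormal basis $e_1,\dots,e_{q_P}$ of its range. Put

$$
A=CH,\qquad u=Pv,\qquad w=PAv,\qquad K_j=ue_j^T-e_ju^T,\qquad K=uw^T-wu^T .
$$

For an antisymmetric matrix $M$, let $\partial_M$ denote differentiation along $O\mapsto e^{sM}O$, with $M$, $v$ and $Z$ fixed. Let $\mathcal L$ be the log-likelihood of $(v,Z)$. Since $K=\sum_j(e_j^TAv)K_j$,

$$
\mathcal T:=\frac1q e^{-\mathcal L}\sum_j\partial_{K_j}\big(e^{\mathcal L}e_j^TAv\big)=\frac1q\Big\{\sum_je_j^T(\partial_{K_j}A)v+\partial_K\mathcal L\Big\}.
$$

The $K_j$ do not depend on $O$. Invariance of Haar measure therefore gives

$$
\mathrm E[\mathcal T\mid v,Z]=0. \tag{19}
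$$

In terms of the coordinate rotations $\partial_{kl}$, we also have $\mathcal T=q^{-1}e^{-\mathcal L}\sum_{k<l}\partial_{kl}(e^{\mathcal L}K_{kl})$. Moreover, $\mathrm E[K\mid O,Z]=P(CA^T-AC)P=0$ for every $O$. Integrating over $v$ gives

$$
\mathrm E[\mathcal T\mid O,Z]=0. \tag{20}
$$

**Step 2: the unit diagonal has a negligible effect.** Call an $(O,Z)$-measurable matrix *bounded* or *small* if its norm is respectively $O(1)$ or $o(1)$ in every $L^k$. Call a random variable $Y$ *negligible* if $\mathrm E\operatorname{Var}(Y\mid O,Z)=o(q)$. Quadratic forms in $v$ with small matrices are negligible. For bounded $M,M'$, up to a negligible term,

$$
q^{-1}(v^TMv)(v^TM'v)=q^{-1}\operatorname{tr}(MC)\,Q(M')+q^{-1}\operatorname{tr}(M'C)\,Q(M). \tag{21}
$$

In particular, this product is negligible if either matrix is small.

Differentiating (17) gives, for any antisymmetric $K$,

$$
\partial_KR=[K,R]+\mathcal E(K)-\tfrac12(D_KR+RD_K), \tag{22}
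$$

where

$$
\mathcal E(K)=D^{-1/2}[K,\Sigma]D^{-1/2}-[K,R],\qquad D_K=D^{-1}\operatorname{Diag}[K,\Sigma].
$$

The term $\mathcal E(K)$ is a fixed finite sum of products $MKM'$ with one factor bounded and the other small.

The derivative of $A$ with respect to $R$, in a direction $\dot R$, is a fixed finite sum of products $M\dot RM'$ with bounded factors. Similarly,

$$
\nabla_R\mathcal L=qL_0+\sum Mvv^TM',\qquad L_0=\frac N{2q}(\Omega S\Omega-\Omega)+O(1/q).
$$

The matrix $L_0$ is bounded. Also $\operatorname{Diag}(RL_0)$ is small, because each diagonal entry of $S\Omega-I$ is an average of $N$ independent centered products of two Gaussian variables.

We claim that the last two terms of (22) contribute negligibly to $\mathcal T$. There are four contributions.

1. Through $\partial A$, the term $\mathcal E$ contributes expressions
$$
q^{-1}\sum_je_j^TMK_jM'v=q^{-1}\{u^TM^TPM'v-\operatorname{tr}(PM)\,u^TM'v\}
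$$
in which $M$ or $M'$ is small. These are quadratic forms with small matrices.

2. Through $\partial\mathcal L$, it contributes quadratic forms with small matrices, and products (21) with one small matrix.

3. Through $\partial A$, the last term of (22) contributes expressions $q^{-1}\sum_je_j^TMD_{K_j}M'v$. We have $[K_j,\Sigma]_{kk}=2\{u_k(\Sigma e_j)_k-(e_j)_k(\Sigma u)_k\}$, so $\sum_j\|D_{K_j}\|_F^2\lesssim\|u\|^2$. These expressions are therefore quadratic forms whose matrices have norm $O(q^{-1/2})$.

4. Through $\partial\mathcal L$, it contributes $-\operatorname{tr}\{[K,\Sigma]D^{-1}\operatorname{Diag}(RL_0)\}$, which is a quadratic form with a small matrix. It also contributes terms $q^{-1}v^TMD_KM'v$. Each is $q^{-1}$ times a sum of $O(q)$ products of four conditionally Gaussian variables with bounded variances, and so is $O(1)$ in $L^2$.

**Step 3: the main term.** It remains to evaluate $\mathcal T$ with $\partial_KR$ replaced by $[K,R]$. Since $g(S)$ is scalar on the range of $P$, it commutes with $K_j$. The derivative of $A$ thus becomes $[K_j,A]$, and

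$$
\sum_je_j^T[K_j,A]v=-(q_P-1)\,v^TPAv-v^TPAPv+\operatorname{tr}(PA)\,v^TPv .
$$

The derivative of $\mathcal L$ becomes

$$
Nw^T[S,\Omega]u+(v^TC^{-1}Pv)(v^TPAv)-(v^TC^{-1}PAv)(v^TPv).
$$

The sum of these two expressions is

$$
Q(C^{-1}P)\,v^TPAv-Q(C^{-1}PA)\,v^TPv+Nv^THCP[S,\Omega]Pv+v^TPA(I-P)v .
$$

Divide by $q$ and apply (21). By (20), no term measurable with respect to $(O,Z)$ is left over. Hence, with an error $o(\sqrt q)$ in $L^2$,

$$
\mathcal T=\tau(PCHC)\,Q(C^{-1}P)-\tau(PC)\,Q(C^{-1}PCH)+\phi\,Q(HCP[S,\Omega]P).
$$

Divide by $\tau(P_iC)\ge\rho(I_i)/\kappa$ and sum over $i$. The middle terms add up to $-Q(H)$. By (19), up to $o(\sqrt q)$ in $L^2$, the variable $Q(H)$ has the same conditional mean given $(v,Z)$ as

$$
Q\Big(C^{-1}\sum_i\frac{\tau(P_iCHC)}{\tau(P_iC)}P_i\Big)+\phi\,Q(HC\Pi),\qquad \Pi=\sum_i\frac{P_i[S,\Omega]P_i}{\tau(P_iC)}. \tag{23}
$$

**Step 4: bounding (23).** We use $\operatorname{Var}(Q(M)\mid O,Z)\le2\|C\|^2\|M\|_F^2$. After division by $q$, the second moment of the first term is asymptotically at most a constant times

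$$
\sum_i\tau(P_iCHC)^2/\rho(I_i)\le\varepsilon(H)^2,
$$

by Bessel's inequality. For the second term, (16) gives

$$
\lim\frac{\mathrm E\|\Pi\|_F^2}q\le\sum_i\frac{\kappa^2}{\rho(I_i)^2}\iint_{I_i^2}(s-s')^2d\pi
=\sum_i\frac{c\kappa^2}{\rho(I_i)^2}\iint_{I_i^2}(s-s')\{d(s')-d(s)\}\,d\rho\,d\rho . \tag{24}
$$

Because $\pi\ge0$, equation (16) also shows that $d(s)\ge d(s')$ for almost every pair $s<s'$. The essential oscillations of $d$ on the intervals $I_i$ therefore sum to at most $\kappa$, and (24) is at most $c\kappa^3\delta$. Letting $\delta\to0$ proves (a).

For (b), use the single projection $P=I$. The first term of (23) vanishes. Since $\rho$ has mean 1, (24) is at most $2\kappa^3/\phi$. This proves (b). ∎

### A.3 Proofs of Propositions 1 and 3

**A representation.** By Lemma 1 we may replace $t$ by $v$. Under (4), let $\xi\sim N(0,I_m)$ be independent of $(\zeta,\chi)$, and note that $\chi^2\sim\chi_n^2$ is independent of $\zeta$. For a unit vector $e$,

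$$
I-h^2ee^T=\{I-(1-\sqrt{1-h^2})ee^T\}^2 .
$$

Taking $e$ proportional to $R^{1/2}\zeta$, we can realize $v$ as

$$
v=R^{1/2}\xi+\alpha R\zeta,\qquad \alpha=\frac{h\chi}{(\zeta^TR\zeta)^{1/2}}-\big(1-\sqrt{1-h^2}\big)\frac{\xi^TR^{1/2}\zeta}{\zeta^TR\zeta}. \tag{25}
$$

Put $\eta=1-\sqrt{1-\theta}$ and

$$
J=\theta\sqrt n\Big(\frac{\zeta^TR\zeta}m-\frac{\chi^2}n\Big)+2\eta\sqrt{\theta/m}\;\xi^TR^{1/2}\zeta .
$$

All moments of $J$ are bounded. Uniformly for $h^2$ in any shrinking neighborhood of $\theta$, expansion of (25) gives $\alpha=\sqrt a+o_P(1)$ and

$$
\sqrt n(\gamma_n\alpha^2-h^2)=-J+o_P(1),\qquad \frac{\partial(\gamma_n\alpha^2)}{\partial(h^2)}=1+o_P(1). \tag{26}
$$

Suppose for the moment that $\alpha$ in (25) is deterministic, with $\alpha\to\sqrt a$. Then $v\sim N(0,C)$ with $C=R+\alpha^2R^2$. The conditional means of $\zeta$ and $\xi$ given $v$ are $\alpha RC^{-1}v$ and $R^{1/2}C^{-1}v$. Hence, up to $o(1)$ in $L^2$,

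$$
\mathrm E[J\mid v,R,Z]=n^{-1/2}Q(M_J),\qquad M_J=(a^2R+2a\eta I)M_0,\qquad M_0=(I+aR)^{-2}. \tag{27}
$$

Also $\operatorname{Var}J\to2a\theta\mu_2+2\theta^2+4\theta\eta^2$.

For $G=g(S)$ with $\tau(GR^2)=1$, define

$$
U=n^{-1/2}Q(G)-J .
$$

Using $\eta^2-2\eta=-\theta$, its limiting variance is

$$
\begin{aligned}
\mathcal V(g)&=2\gamma\,\tau(GCGC)-4\gamma\,\tau(GCM_JC)+\lim\operatorname{Var}J\\
&=2\gamma\,\tau(GCGC)-4a\theta\,\tau(GR^3)+2a\theta\mu_2-2\theta^2 .
\end{aligned} \tag{28}
$$

For $g=W_F/\mu_2$, Lemma 2 shows that the constraint is $\mathrm E_\nu F=1$ and that $\mathcal V(g)=V_\phi(F)$. Every polynomial $g$ has this form.

*Proof of Proposition 3.* Given $G$, the statistics $\operatorname{tr}(GS_1)$ and $\operatorname{tr}(GS_1S_2)$ are unbiased for $\operatorname{tr}(GR)$ and $\operatorname{tr}(GR^2)$. Since $\mathrm ES_1^2=(1+1/N')R^2+(q/N')R$, their conditional variances are at most a constant times

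$$
\|G\|_F^2\,(1/N'+q/N'^2)=o_P(m). \tag{29}
$$

We may therefore replace them by their means in (11).

By (25), the quantity $v^TGv-\operatorname{tr}(GR)-\alpha^2\operatorname{tr}(GR^2)$ is a combination of three centered quadratic forms of size $O_P(\sqrt n)$, with coefficients $1,2\alpha,\alpha^2$. Replacing $\alpha$ by $\sqrt a$ in these coefficients costs $o_P(\sqrt n)$. Together with (26), this gives

$$
\sqrt n(\hat h_F^2-h^2)=U+o_P(1).
$$

Given $Z$, the variable $U$ is a centered Gaussian quadratic form. Its variance tends to $V_\phi(F)$ in probability and its fourth cumulant is $O_P(1/n)$. It is therefore asymptotically normal. ∎

*Proof of Proposition 1.* We have $|u_j^2-t_j^2|\le(t_j^2+t_j^4)/(n-1)$, and the sum of these bounds is $O_P(1)$ by Lemma 1. By (29), $\hat\mu_2=\operatorname{tr}(R^2)/m+o_P(n^{-1/2})$. Part (a) follows from the preceding proof with $G=I/\mu_2$, which needs no condition on $\phi$.

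For (b), write $v=\chi r+\Gamma^{1/2}\xi$. Then

$$
\|v\|^2-m-n\|r\|^2=(\chi^2-n)\|r\|^2+2\chi r^T\Gamma^{1/2}\xi+(\xi^T\Gamma\xi-m).
$$

By (5), $\|r\|^2=h^2\operatorname{tr}(R^2)/m+O(\epsilon/\sqrt n)$ and $r^TRr\to\theta\mu_3$. After division by $\sqrt n$, the three terms are asymptotically independent, centered and normal. Their variances sum to

$$
2\theta^2\mu_2^2+4(\theta\mu_3-\theta^2\mu_2^2)+2\gamma\mu_2=\mu_2^2\psi^2 .
$$

This proves (b). ∎

### A.4 Proof of Theorem 1

For the upper bound, clip the estimators of Propositions 1 and 3 to $[\theta-L/\sqrt n,\theta+L/\sqrt n]$. This reduces the error and bounds the loss by $4L^2$. The limit laws hold along every parameter sequence, so they bound the maximal risk. Then take the infimum over $F$.

The lower bound adapts the integration by parts behind the van Trees inequality [4]. Information inequalities on groups have been developed for a different problem in [16].

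**Step 1: reduction to independent blocks.** Let $T$ be any sequence of estimators, clipped as above, and put $T^*=\sqrt n(T-\theta)$. Draw $R$ from (17), and let $h^2=\theta+s/\sqrt n$ with $s$ uniform on $[-L,L]$.

For use in A.5, we allow conditioning on an event $\mathcal A$ determined by $(R,\zeta)$ whose probability has a positive limit. In the present proof $\mathcal A$ is the whole space. Since the loss is bounded, Lemma 1 shows that the maximal risk is at least

$$
\frac1{2L}\,\mathrm E_{\mathcal A}\int_{-L}^L\{T^*(v,Z)-s\}^2\,ds-o(1),
$$

with $v$ given by (25).

Hold $(R,Z,\xi,\zeta,\chi)$ fixed and change variables from $s$ to $x=\sqrt n(\gamma_n\alpha^2-\theta)$. By (26), $s=x+J+o_P(1)$ and $ds/dx=1+o_P(1)$, uniformly.

Fix $\iota>0$. Choose a density $\varpi_1\le(1+\iota)/2$ that is the square of a smooth function compactly supported in $(-1,1)$, and put $\varpi(x)=\varpi_1(x/L)/L$. For large $L$, on $\{|J|\le\sqrt L\}$ and outside an event of vanishing probability, the range of $x$ covers the support of $\varpi$. Also

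$$
\mathrm E_{\mathcal A}\big[(2L+|J|)^2;\ |J|>\sqrt L\big]\le9\,\mathrm E_{\mathcal A}J^6/L .
$$

The maximal risk is therefore at least

$$
(1+\iota)^{-1}\,\mathrm E_{\mathcal A}(T^*-x-J)^2-O(1/L)-o(1). \tag{30}
$$

In (30) and from now on, $x\sim\varpi$ is independent of $(R,Z,\xi,\zeta,\chi)$, and $v=R^{1/2}\xi+\alpha R\zeta$ with $\alpha=\{(\theta+x/\sqrt n)/\gamma_n\}^{1/2}$. Given $x$, and without conditioning on $\mathcal A$, the blocks of $(R,Z,v)$ are independent copies of the model in Lemma 3.

**Step 2: integration by parts in $x$.** Suppose that a variable $U$ satisfies

$$
\mathrm E[U\mid v,R,Z,x]=n^{-1/2}Q(H+\ell M_0)+o(1)\quad\text{in }L^2, \tag{31}
$$

for a constant $\ell$ and a matrix $H$ as in Lemma 3. Given $R$, the score for $x$ is $Q(M_0)/(2\gamma\sqrt n)+o(1)$ in $L^2$. Integration by parts gives

$$
\mathrm E\big[(T^*-x)\{\text{score}+\varpi'(x)/\varpi(x)\}\big]=1 .
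$$

Define

$$
Y_n=(T^*-x)\{U+2\ell\gamma\,\varpi'(x)/\varpi(x)\}-2\ell\gamma .
$$

Then $\mathrm EY_n=n^{-1/2}\mathrm E[(T^*-x)Q(H)]+o(1)$.

The factor $T^*-x$ is a function of $(v,Z,x)$ bounded by $2L$. Given $x$, the variable $\mathrm E[Q(H)\mid v,Z,x]$ is a sum of $m/q$ independent centered block terms. Consequently,

$$
\limsup_n|\mathrm EY_n|\le2L\sqrt\gamma\,\mathcal N(H). \tag{32}
$$

Put $e_n^2=\mathrm E_{\mathcal A}(T^*-x-J)^2$. Since $\|\varpi'/\varpi\|_2=O(1/L)$, the Cauchy–Schwarz inequality gives

$$
e_n(\mathrm E_{\mathcal A}U^2)^{1/2}\ge\mathrm E_{\mathcal A}[(T^*-x-J)U]\ge2\ell\gamma-\mathrm E_{\mathcal A}[JU]+\mathrm E_{\mathcal A}Y_n-O\Big(\frac{1+e_n}L\Big). \tag{33}
$$

**Step 3: the choice of $U$.** Let $0<\phi<\infty$. The form $g\mapsto\tau(g(S)Cg(S)C)$ is equivalent to the squared norm of $L^2(\rho)$. Thus (28) has a minimizer $g_*\in L^2(\rho)$ subject to $\tau(g(S)R^2)=1$. Polynomials are dense, so the minimum is $V_\phi$. As $R^2=CM_0C$, there is a Lagrange multiplier $\ell$ such that

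$$
\tau\big(p(S)\,C\{g_*(S)-M_J-\ell M_0\}C\big)=0\qquad\text{for all }p\in L^2(\rho).
$$

Take a polynomial $g$ satisfying the constraint, and put

$$
G=g(S),\qquad U=n^{-1/2}Q(G)-J,\qquad H=G-M_J-\ell M_0 .
$$

Then (31) holds by (27), and $\varepsilon(H)\lesssim\|g-g_*\|_{L^2(\rho)}$. Since $J=n^{-1/2}Q(G)-U$,

$$
\mathrm EU^2\to\mathcal V(g),\qquad \mathrm E[JU]\to2\ell\gamma+2\gamma\,\tau(GCHC)-\mathcal V(g).
$$

In (33), let $n\to\infty$ and then $g\to g_*$, using (32) and Lemma 3(a). With $e=\liminf_ne_n$, we obtain

$$
e\sqrt{V_\phi}\ge V_\phi-O\{(1+e)/L\}.
$$

Letting $L\to\infty$ and then $\iota\to0$ in (30) proves the bound.

For $\phi=\infty$, take $G=M_J+\ell M_0$, with $\ell$ chosen so that $\tau(GR^2)=1$. Then $H=0$ and Lemma 3 is not needed. Writing $G=F(R)/\mu_2$, the function $F$ is the continuous minimizer in (14), so $\mathrm EU^2\to V_\infty$. The same argument applies, even if $R$ is revealed to the estimator.

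For $\phi=0$, enlarge the panel to $\lceil\phi'q\rceil$ subjects. This cannot increase the minimax risk, so the lower bound $V_{\phi'}$ holds for every $\phi'>0$. Let $\phi'\to0$ and use Proposition 2. ∎

### A.5 Proof of Theorem 2

The upper bound follows from Proposition 1(b) by clipping. For the lower bound, we condition the isotropic prior to satisfy (5). Put

$$
\Xi_l=m^{-1/2}(\zeta^TR^l\zeta-\operatorname{tr}R^l),\quad l=0,\dots,3,\qquad \mathcal A=\{\|\Xi\|\le\epsilon'\}.
$$

The vector $\Xi$ converges to a centered Gaussian vector, possibly degenerate, so $\Pr(\mathcal A)$ has a positive limit. If $\epsilon'$ is a small enough multiple of $\epsilon$, then given $\mathcal A$, the vector (4) lies in $\mathcal B_\epsilon(R)$ with probability tending to one. Hence (30) applies to the maximal risk over the fixed-effects class.

Take the error variable of GWASH and delete its centered terms that are quadratic in $\zeta$:

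$$
U=\frac{\xi^TR\xi-m+2\alpha\,\xi^TR^{3/2}\zeta}{\mu_2\sqrt n}+\theta\sqrt n\Big(\frac{\chi^2}n-1\Big)-2\eta\sqrt{\theta/m}\;\xi^TR^{1/2}\zeta .
$$

As in (27), its conditional mean given $(v,R,Z,x)$ is $n^{-1/2}Q(M)+o(1)$, where

$$
M=\{(I+2aR)/\mu_2-2a\eta I\}M_0 .
$$

Set $\ell=1/\mu_2+2a\mu_3/\mu_2^2-2a\eta$ and $H=M-\ell M_0$. Then (31) holds and $\tau(CHC)=0$.

The vector $(U,J,\Xi)$ is asymptotically Gaussian, with convergence of moments, and $U$ is uncorrelated with $\Xi$. The variable $J$ is a multiple of $\Xi_1$ plus a term uncorrelated with $\Xi$. Conditioning on $\mathcal A$ therefore leaves the limits of $\mathrm EU^2$ and $\mathrm E[JU]$ unchanged. Direct calculation gives

$$
\mathrm E_{\mathcal A}U^2\to\psi^2,\qquad \mathrm E_{\mathcal A}[JU]\to-2\theta^2+4\theta\eta(1-\eta)=2\ell\gamma-\psi^2 . \tag{34}
$$

It remains to show that $\mathrm E_{\mathcal A}Y_n\to0$. Conditioning on $\mathcal A$ destroys independence across blocks, but exponential tilting preserves it. For a polynomial $p=\sum_{l\le3}p_l\lambda^l$, put $\Xi(p)=\sum_lp_l\Xi_l$ and change the law by the density

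$$
e^{\Xi(p)}\big/\mathrm E[e^{\Xi(p)}\mid R].
$$

The denominator is bounded, is at least 1, and converges in probability to $\exp\int p^2d\mu$.

Under the new law, $\zeta$ given $R$ is centered Gaussian with covariance $\{I-2m^{-1/2}p(R)\}^{-1}$. Given $x$, the blocks are still independent and $v$ has covariance of the form (18). Since $U$ has no term quadratic in $\zeta$, it still has mean zero given $(R,x)$. Thus (31) and (32) hold under this law, with the same $H$ and $\ell$.

Regard $T$ as a function of an enlarged panel of $\lceil\phi'q\rceil$ subjects. By Lemma 3(b), the right side of (32) is $O(L\sqrt{\phi'})$. As $\phi'>0$ is arbitrary, we conclude that, for fixed $L$,

$$
\mathrm E[Y_ne^{\Xi(p)}]\to0\qquad\text{for every }p .
$$

Finite linear combinations of exponentials are dense in $L^2$ of the limiting Gaussian law of $\Xi$. They therefore approximate the indicator of the ball defining $\mathcal A$, whose boundary is null for that law. Each exponential moment of $\Xi$ is bounded for large $n$, so the $L^2$ approximation errors converge to their Gaussian values. Since $Y_n$ is bounded in $L^2$, it follows that $\mathrm E_{\mathcal A}Y_n\to0$.

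Now (33) and (34) give $e\psi\ge\psi^2-O\{(1+e)/L\}$, where $e=\liminf_ne_n$. Letting $L\to\infty$ and then $\iota\to0$ in (30) completes the proof. ∎
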